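# ONE COMMUTATION IDENTITY RULES OUT SELECTIVE ERASURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter decomposition splits a weight matrix into gated rank-one atoms and asks that each input use few of them. Anonymous (2026) showed that, on a task with $d$ independent sign inputs, all sparsest faithful decompositions read coordinates in pairs, and none can erase one behavior without damaging another. We give a simpler proof of the whole theorem, with the same hypotheses and constants. A second moment identifies the optimal reads, and one construction attains the optimum in every dimension. At an optimum, every edit commutes with every atom. One row of that identity yields both the collateral bound and the loss of a second behavior under exact erasure. The proof uses no auxiliary lemma, no parity cases, and no calculation with the edit coefficients. A separate short argument doubles the collateral bound and shows that the doubled bound is best possible.

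## 1 INTRODUCTION

Parameter decomposition seeks components of a network's weights that sum to the original and are sparsely needed (Braun et al., 2025; Bushnaq et al., 2025; 2026). One might hope to remove a behavior by rescaling such components. The main theorem of Anonymous (2026) shows that this can fail at every global optimum, even when the behaviors are independent and the weight matrix is the identity. How little is needed to prove it?

The original proof, the only one we know, treats erasure in weight space. It converts output error into a distance between rows, minimizes over an edit coefficient, and converts back. Exact erasure then requires a second argument. We replace both arguments with one row of the equation $AW=WA$, where $A$ is an atom and $W$ is the edited matrix. This also explains the theorem's constant $1/\sqrt2$: it is the square root of the fraction of inputs on which $A$ is inactive. Section 3 states the theorem and compares the proofs. Appendix A contains the complete proof.

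**Scope.** The statement of Theorem 1 is due to Anonymous (2026). Our contributions are the shorter proof and the sharp constant of Proposition 1. No cited result is assumed in either proof.

## 2 SETUP: BEHAVIORS, GATES, AND EDITS

**Task.** The input $X$ is uniform on $\{\pm1\}^d$. With weight matrix $W$, whose rows we denote by $W_j$, behavior $j$ outputs $\phi_j(W_jX)$. The target network has $W=I_d$. The erasure results assume

$$\phi_j(t)-\phi_j(-t)=t,\qquad \phi_j(0)=0, \tag{1}$$

which holds for GELU and SiLU.

**Metrics.** The erasure error of behavior $j$ and the preservation error of behavior $k$ are

$$R_j=\mathbb E\big[\phi_j(W_jX)^2\big],\qquad P_k=\mathbb E\big[(\phi_k(W_kX)-\phi_k(X_k))^2\big].$$

We write $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$ and $[t]_+=\max(t,0)$.

**Atoms, gates, and faithfulness.** A *decomposition* consists of atoms $A_i=u_iv_i^\top$ with $\sum_{i=1}^C A_i=I_d$, together with gates $g_i:\{\pm1\}^d\to[0,1]$. Atoms may be zero. We call $v_i$ the *read* of atom $i$. A vector is *paired* if it is a nonzero multiple of $e_j+se_k$ for some $j\ne k$ and $s\in\{\pm1\}$. The decomposition is *faithful* if

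$$\phi_j\Big(\big(\textstyle\sum_i m_iA_ix\big)_j\Big)=\phi_j(x_j)\quad\text{for all }j,\ x\in\{\pm1\}^d,\text{ and masks }m_i\in[g_i(x),1]. \tag{2}$$

Its *cost* is $\mathbb E\,\#\{i:g_i(X)>0\}$. An *optimum* is a faithful decomposition of least cost.

**Edits.** An *edit* is a matrix $W=I_d-\sum_i w_iA_i$, with no restriction on $w\in\mathbb R^C$.

## 3 EVERY OPTIMUM TIES EACH BEHAVIOR TO A PARTNER

**Theorem 1** (Optima and erasure cost; Anonymous, 2026)**.** *Fix $C\ge d\ge2$, and suppose each $\phi_j$ is differentiable with nonzero derivative at $+1$ and $-1$.*

*(i) The least cost of a faithful decomposition is $d/2$.*

*(ii) Each optimum has exactly $d$ nonzero atoms, and their reads are all paired.*

*(iii) Assume also (1). For any optimum, any edit $W$, and any $j$ with $R_j\le\epsilon$, there is $k\ne j$ with*

$$P_k\ \ge\ \frac14\Big[\frac1{\sqrt2}-2\sqrt\epsilon\Big]_+^2. \tag{3}$$

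*If $\epsilon=0$, then $k$ can be chosen with $W_k=0$, and thus $P_k=\mathbb E[\phi_k(X_k)^2]$.*

Appendix A gives the proof. It picks the partner $k$ from the optimum and $j$ alone, so one partner serves for every edit and for both conclusions of (iii).

### 3.1 WHAT THE PROOF NO LONGER NEEDS

We keep the original reduction from gates to reads and the original lower bound of $d/2$. The remaining four parts change as follows.

| Part | Anonymous (2026) | This paper |
|---|---|---|
| Sparsest reads are paired | Condition on all but one sign, then count the values of a signed sum | Compute one second moment |
| Cost $d/2$ is attained | Hadamard blocks for even $d$; an extra $3\times3$ block and its determinant for odd $d$ | A spanning set contains a basis |
| Approximate erasure | An eigenvector relation, a minimization over its coefficient, and two applications of a lemma relating rows to outputs | One row of $AW=WA$ and the triangle inequality |
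| Exact erasure | Choose an atom again and show that its coefficient equals one | Set $W_j=0$ in the same row |

### 3.2 THE BEST CONSTANT

If the partner may depend on the edit, the bound improves by a factor of two.

**Proposition 1** (Sharp collateral bound)**.** *Inequality (3) holds for some $k\neq j$ with $\frac12$ in place of $\frac14$. For $d\ge3$, $0\le\epsilon\le1/8$, and all activations equal to $t\mapsto t/2$, some edit of some optimum has $R_1=\epsilon$ and meets the improved bound with equality for every $k\ne1$.*

The proof is in Appendix B. Theorem 1 does not depend on it.

## 4 RELATED WORK

**Parameter decomposition.** The framework comes from Braun et al. (2025), and gated rank-one atoms from Bushnaq et al. (2025; 2026). Sønderbek et al. (2026) find experimentally that sparse gates can accompany components spread over many features.

**The original proof.** The closest work is Anonymous (2026). From it we take the gate argument, the half-the-inputs bound, the rank count, the biorthogonality of the $u_i$ and $v_i$, and the comparison of $x$ with $-x$ through (1). That paper also selects an atom with a nonzero diagonal entry when treating exact erasure. For its cross-entropy corollary, it notes that two preactivations agree up to sign wherever a paired read vanishes. Our observation is that commutation with that one atom proves all of (iii).

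**Classical ingredients.** Flipping one sign is the most elementary bound in the Littlewood–Offord problem (see Erdős, 1945). The fact that $d$ rank-one matrices summing to $I_d$ annihilate one another is a case of the algebraic form of Cochran's theorem (Cochran, 1934). We prove both where they are used.

**Sparsity and independence.** Spielman et al. (2012) recover a dictionary by finding the sparsest linear combinations of the data coordinates, the same kind of problem as in Step 2 below. Bénichou & Saito (2001) give a planar example with independent uniform coordinates in which sparsity prefers the basis rotated by $45^\circ$.

## 5 LIMITATIONS AND CONCLUSION

Our argument concerns exact optima. Atoms of an approximate optimum need not commute, and we do not reprove the separate finite-penalty theorem or the empirical bounds of Anonymous (2026). Proposition 1 is sharp over the class of activations in Theorem 1; we make no sharpness claim for GELU or SiLU. At exact optima, minimality leaves $d$ paired atoms, these commute with every edit, and commutation ties each behavior to a partner.

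## REPRODUCIBILITY STATEMENT

Appendices A and B contain all proofs. They require no numerical computation.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been checked in a proof assistant.

## A PROOF OF THE MAIN THEOREM

**Proof idea.** Each nonzero atom costs at least $1/2$, and $d$ are needed. When there are exactly $d$, they commute. On the half of the cube where a suitable atom vanishes, commutation cancels the edited weights from the odd part of a combined error, leaving $\pm1$.

*Proof of Theorem 1.*

**Step 1: an atom that acts must be paid for.** Suppose $g_i(x)=0$ in a faithful decomposition. Taking $m_i=1-t$ and all other masks equal to one in (2) gives $\phi_j(x_j-t(A_ix)_j)=\phi_j(x_j)$ for all $j$ and $t\in[0,1]$. Since $\phi_j'(x_j)\ne0$, differentiating at $t=0$ gives $A_ix=0$. Hence

$$\text{cost}\ \ge\sum_{i:\,A_i\ne0}\Pr[v_i^\top X\ne0]. \tag{4}$$

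For any atoms summing to $I_d$, the gates $g_i(x)=\mathbf 1[A_ix\ne0]$ are faithful and give equality.

**Step 2: the optima have $d$ paired reads.** Let $v$ be a vector with $v_\ell\ne0$, and match each input with the one obtained by flipping coordinate $\ell$. The two values of $v^\top x$ in a match differ by $2|v_\ell|$, so $\Pr[v^\top X\ne0]\ge1/2$. If equality holds, the two squared values in every match are $0$ and $4v_\ell^2$, so

$$\|v\|^2=\mathbb E\big[(v^\top X)^2\big]=2v_\ell^2.$$

Every nonzero coordinate then carries half of $\|v\|^2$, which means that $v$ is paired. Conversely, a paired read vanishes on exactly half the inputs.

Since $I_d$ has rank $d$, the sum (4) has at least $d$ terms. The cost is therefore at least $d/2$, and equality requires exactly $d$ nonzero atoms, all with paired reads. To attain it, note that the paired vectors $e_j\pm e_k$ span $\mathbb R^d$, so they contain a basis $v_1,\dots,v_d$. Its dual basis $u_1,\dots,u_d$ satisfies $\sum_i u_iv_i^\top=I_d$. Set the other atoms to zero and use the gates of Step 1. This proves (i) and (ii).

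**Step 3: edits commute with atoms.** At an optimum, discard the zero atoms. The identity $y=\sum_i(v_i^\top y)u_i$ shows that the $d$ vectors $u_i$ span $\mathbb R^d$, so they form a basis. Taking $y=u_l$ gives $v_i^\top u_l=\delta_{il}$. Thus $A_iA_l=0$ for $i\ne l$, and every edit $W$ commutes with every atom.

Given $j$, choose an atom $A$ with $A_{jj}\ne0$; one exists because the atoms sum to $I_d$. Its read is paired, so its $j$-th row is $A_{jj}(e_j+se_k)^\top$ for some $k\ne j$ and $s\in\{\pm1\}$. Row $j$ of $AW=WA$ is

$$A_{jj}\,(W_j+sW_k)=W_jA. \tag{5}$$

**Step 4: both erasure claims follow from (5).** Combine the two errors as

$$D(x)=\phi_j(W_jx)+s\big(\phi_k(W_kx)-\phi_k(x_k)\big).$$

On the half of the cube where $Ax=0$, equations (1) and (5) give

$$D(x)-D(-x)=(W_j+sW_k)x-sx_k=-sx_k\in\{\pm1\}.$$

Since $-X$ has the same law as $X$, the triangle inequality yields

$$\frac1{\sqrt2}\ \le\ \|D(X)-D(-X)\|_{L^2}\ \le\ 2\|D(X)\|_{L^2}\ \le\ 2\sqrt{R_j}+2\sqrt{P_k}.$$

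With $R_j\le\epsilon$, this gives (3).

If $R_j=0$, then $W_jx=\phi_j(W_jx)-\phi_j(-W_jx)=0$ on the whole cube, so $W_j=0$. Now (5) gives $W_k=0$, and $\phi_k(0)=0$ gives $P_k=\mathbb E[\phi_k(X_k)^2]$. □

## B PROOF OF THE SHARP BOUND

*Proof of Proposition 1.* Fix an optimum and discard its zero atoms. By Step 3, $v_i^\top u_l=\delta_{il}$, and therefore

$$v_i^\top W=(1-w_i)v_i^\top. \tag{6}$$

**Atoms have nonnegative diagonals.** The solutions of the system $v_l^\top y=0$, $l\ne i$, form the line through $u_i$. Each equation has the form $y_p=\pm y_q$, so the entrywise sign of $u_i$, with $\operatorname{sgn}0=0$, is also a solution. Hence all nonzero entries of $u_i$ have the same magnitude. The diagonal of $A_i$ thus has at most two nonzero entries, equal in magnitude, with sum $v_i^\top u_i=1$. None can be negative.

**Choosing the partner.** It follows that $W_{jj}=\sum_i(A_i)_{jj}(1-w_i)$ is a convex combination of the numbers $1-w_i$. Choose $i$ with $(A_i)_{jj}>0$ and $1-w_i\le W_{jj}$. Its read is a multiple of some $e_j+se_k$ with $k\ne j$.

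Applying $\|f(X)-f(-X)\|_{L^2}\le2\|f(X)\|_{L^2}$ and (1) to each error separately gives $\|W_j\|\le2\sqrt\epsilon$ and $\|W_k-e_k^\top\|\le2\sqrt{P_k}$. This is the odd-part estimate of Anonymous (2026). Entry $k$ of (6) now gives

$$W_{kk}=1-w_i-sW_{jk}\le W_{jj}-sW_{jk}\le\sqrt2\,\|W_j\|\le\sqrt{8\epsilon}.$$

Therefore $2\sqrt{P_k}\ge1-W_{kk}\ge1-\sqrt{8\epsilon}$, and

$$P_k\ \ge\ \frac14\big[1-\sqrt{8\epsilon}\big]_+^2=\frac12\Big[\frac1{\sqrt2}-2\sqrt\epsilon\Big]_+^2.$$

**Equality.** Let $d\ge3$ and $a=\sqrt{8\epsilon}\le1$. As reads, take $e_1-e_2$ together with a basis of paired vectors for $\operatorname{span}(e_2,\dots,e_d)$. By Step 2 these define an optimum. Set $1-w_i=a/2$ for the first read and $1-w_i=a$ for the others. Then (6) gives $W_k=ae_k^\top$ for $k\ge2$ and $W_1=\frac a2(e_1+e_2)^\top$. With activations $t\mapsto t/2$, we obtain $R_1=a^2/8=\epsilon$ and $P_k=(1-a)^2/4$ for every $k\ge2$. □
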